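# Limits of the Generalized Trapezoidal Rule for Stiff Dissipative Piecewise Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On dissipative systems the classical trapezoidal rule converges independently of the Lipschitz constant $\beta$ of the right hand side $F$. We determine how much of this property is left for the generalized trapezoidal rule with constant step size $h$, for autonomous, dissipative, piecewise linear $F$ with $\|F(x_0)\|\le1$. The error on $[0,1]$ is at most $h\sqrt{\beta/3}$. Conversely, for $\beta=h^{-2}$ it can exceed $c/\log(1/h)$ in dimension four. Hence the rule has a positive uniform order under the restriction $\beta\le h^{-\gamma}$ if and only if $\gamma<2$. Without a bound on $\beta$ its step lengths are still nonincreasing, and this is essentially the only constraint. After three initial steps, every finite sequence with strictly decreasing step lengths is a numerical trajectory, up to eight arbitrarily small auxiliary coordinates. This happens while the exact solution is a fixed analytic curve that meets no kink.

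**Keywords** Piecewise Linearization, Trapezoidal Rule, Average Vector Field Method, Stiffness, B-Convergence, Lower Bound

## 1 Introduction

Models with kinks are often stiff: a nearly ideal diode, for instance, has one small and one very large slope. Consider the initial value problem
$$\dot x(t)=F(x(t)),\qquad x(0)=x_0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $\beta$. The generalized trapezoidal rule of Griewank [Gri13] integrates a piecewise linear model of $F$ along the chord of each step. Griewank, Hasenfelder, Radons and Streubel [GHRS17] proved that its local error is $\mathcal O(h^3)$ even across kinks, and that it preserves the energy of piecewise linear Hamiltonian systems; see also [HLR+18]. Their convergence proof needs $h\beta<2$, its constants grow with $\beta$, and they ask for sharper Lipschitz bounds.

For the classical rule on a dissipative system, $\beta$ can be removed altogether. The error is $\mathcal O(h^2)$ with a constant that depends only on the time interval and the smoothness of the solution [Kra85]. This is B-convergence in the sense of [FSU81]. We ask how far the generalized rule can follow. We take the most favorable case, in which $F$ is piecewise linear and the model is exact, and obtain three results for dissipative $F$ and constant $h$.

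- The rule is uniquely solvable for every $h$, its step lengths never increase, and its error at time $t$ is at most $\|F(x_0)\|\,h\sqrt{\beta t/3}$. So $h^2\beta\to0$ suffices for convergence.
- The exponent two cannot be improved. For $\beta=\mathcal O(h^{-2})$ the error can reach a fixed positive size within time $\mathcal O(\log(1/h))$, while that of the classical rule remains $\mathcal O(h^2\log(1/h))$.
- If $\beta$ is unrestricted, the numerical solutions can converge to any curve that starts at $x_0$ and has speed at most $\|F(x_0)\|$. Here the right hand sides depend on $h$ and use eight auxiliary variables, but all of them agree with one fixed linear field near the exact orbit.

For piecewise linear $F$ the rule is the average vector field method [QM08]. On gradient systems this method diminishes the energy for all step sizes, although it does not damp stiff components [HL14]. The closest negative results that we know concern Runge–Kutta methods with finitely many stages. Under conditions on the abscissas, algebraic stability is necessary for their B-convergence on nonautonomous problems [DKS90, HS90]. These results do not cover the present rule. It has a continuum of stages, adjacent chords constrain each other through the autonomous field, and on linear systems it equals a B-convergent method.

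Two ideas are borrowed. Prescribing a dissipative field at the stages and extending it afterwards goes back to [HS81]. That varying stiffness can amplify the alternating mode of a trapezoidal scheme was observed in [Gou70].

### Content and Structure

Section 2 collects tools for building dissipative piecewise linear functions. Section 3 contains the positive results. The lower bound at $\beta\approx h^{-2}$ is proved in Section 4, and Section 5 describes the possible trajectories. In Section 6 we return to the diode circuit of [GHRS17]. Open questions are listed in the final remarks.

## 2 Piecewise Linear Model

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1.** A continuous function is **piecewise linear** if at every point it agrees with one of finitely many affine functions. A map $F$ from a subset of $\mathbb R^n$ to $\mathbb R^n$ is **$\mu$-dissipative** if
$$\langle F(x)-F(\tilde x),x-\tilde x\rangle\le-\mu\|x-\tilde x\|^2\quad\text{for all }x,\tilde x .$$
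For $\mu=0$ we call it **dissipative**.

By the max-min representation [Sch12, Prop. 2.2.2], a piecewise linear function can be evaluated by affine operations and absolute values alone. We always use such a procedure. Its tangent and secant linearizations then equal $F$.

If $F$ is Lipschitz continuous and dissipative, the distance between two solutions of the differential equation is nonincreasing. Comparing a solution with its time shifts gives
$$\|\dot x(t)\|\le V:=\|F(x_0)\| .$$

We use two classical theorems. A continuous map $\Psi:\mathbb R^n\to\mathbb R^n$ with $\langle\Psi(x)-\Psi(\tilde x),x-\tilde x\rangle\ge\|x-\tilde x\|^2$ is bijective [Min62]. A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant [Kir34]. The next two lemmas are routine.

**Lemma 2.2.** *Let $F:\Gamma\to\mathbb R^n$, $\Gamma\subset\mathbb R^n$, be Lipschitz continuous and $(\mu+c)$-dissipative with $c>0$. Then it has a Lipschitz extension to $\mathbb R^n$ that is $(\mu+c')$-dissipative for some $c'>0$.*

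*Proof.* Let $C$ be a Lipschitz constant of $F+\mu\,\mathrm{id}$. The map $S=\mathrm{id}+\eta(F+\mu\,\mathrm{id})$ has Lipschitz constant $\theta=(1-2\eta c+\eta^2C^2)^{1/2}$, which is less than one for small $\eta>0$. Extend $S$ and solve for $F$. This gives $c'=(1-\theta)/\eta$. ∎

**Lemma 2.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $\beta$-Lipschitz and $\mu$-dissipative, and let $\delta>0$. There is a piecewise linear, $(\beta+\delta)$-Lipschitz, $(\mu-\delta)$-dissipative $\tilde F$ with $\|\tilde F-F\|\le\delta$ on a given compact set. If $F$ agrees with an affine map near a compact set $K_0$, we can arrange that $\tilde F$ agrees with it near $K_0$.*

*Proof.* The matrices with norm at most $\beta$ and symmetric part at most $-\mu I$ form a closed convex set $\mathcal K$, which contains $-\beta I$. Convolution with a narrow even mollifier turns $F$ into a smooth $F_1$ with Jacobians in $\mathcal K$.

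Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(R^{-1}\log\|x\|)$ and
$$F_2(x)=\chi(x)F_1(x)+(1-\chi(x))\,(F_1(0)-\beta x).$$
The two blended maps differ by at most $2\beta\|x\|$, and $\|\nabla\chi(x)\|=\mathcal O(1/(R\|x\|))$. So for large $R$ the Jacobians of $F_2$ lie within $\delta/2$ of $\mathcal K$.

Finally, interpolate $F_2$ linearly on the standard triangulation of a fine cubic grid. Since $F_2'$ is uniformly continuous, the Jacobians of the interpolant lie within $\delta$ of $\mathcal K$. Since $F_2$ is affine outside a ball, only finitely many affine pieces occur. With suitable parameters, all three operations change the function arbitrarily little on the given compact set and leave it unchanged near $K_0$. ∎

## 3 Generalized trapezoidal rule

Let $t_k=kh$ and $d_k=x_{k+1}-x_k$. For piecewise linear $F$ the generalized trapezoidal rule reads
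$$d_k=h\int_0^1F(x_k+\tau d_k)\,\mathrm d\tau . \tag{2}$$
As an intermediate step we also apply (2) to other Lipschitz fields. The iterates of the classical rule are denoted by $\xi_k$, so that $\xi_0=x_0$ and $\xi_{k+1}=\xi_k+\frac h2(F(\xi_k)+F(\xi_{k+1}))$.

**Proposition 3.1.** *Let $F$ be Lipschitz continuous and $\mu$-dissipative with $\mu\ge0$. For every $h>0$, equation (2) has a unique solution. Moreover $\|d_0\|\le hV$ and*
$$\|d_k\|^2+\tfrac{h\mu}2\|d_k+d_{k-1}\|^2\le\|d_{k-1}\|^2\qquad(k\ge1). \tag{3}$$
*In particular $\|d_k\|\le hV$ for all $k$.*

*Proof.* The map $\Psi(d)=d-h\int_0^1F(x_k+\tau d)\,\mathrm d\tau$ satisfies $\langle\Psi(d)-\Psi(\tilde d),d-\tilde d\rangle\ge\|d-\tilde d\|^2$. It therefore has a unique zero $d_k$, and
$$\|d-d_k\|\le\|\Psi(d)\|\quad\text{for all }d. \tag{4}$$
Taking $k=0$ and $d=0$ gives $\|d_0\|\le hV$.

Now parametrize two adjacent chords from their common end point:
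$$d_k-d_{k-1}=h\int_0^1\big[F(x_k+\sigma d_k)-F(x_k-\sigma d_{k-1})\big]\mathrm d\sigma .$$
The two arguments differ by $\sigma(d_k+d_{k-1})$. The inner product with $d_k+d_{k-1}$ yields (3). ∎

By (4), any finite number of iterates depends continuously on $F$, with respect to locally uniform convergence of dissipative Lipschitz fields. The same argument applies to the classical rule. For exact solutions the corresponding statement follows from $\frac{\mathrm d}{\mathrm dt}\|\tilde x-x\|\le\|\tilde F(x)-F(x)\|$.

### Convergence results

**Theorem 3.2.** *If $F$ is $\beta$-Lipschitz and dissipative, then for all $h>0$ and $k\ge0$*
$$\|x_k-x(t_k)\|\le Vh\sqrt{\beta t_k/3}.$$

*Proof.* Let $X$ be the piecewise linear interpolant of the iterates and $e=X-x$. Then $\|\dot X\|\le V$ and $\|\dot e\|\le2V$, and dissipativity gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|e\|^2\le\langle\dot X-F(X),e\rangle .$$
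On a step $I=[t_k,t_{k+1}]$ the constant $\dot X$ is the mean of $F(X)$. Hence the integral of the right hand side over $I$ is
$$-\frac1{2h}\iint_{I\times I}\langle F(X(t))-F(X(s)),e(t)-e(s)\rangle\,\mathrm ds\,\mathrm dt\le\frac{\beta V^2}h\iint_{I\times I}(t-s)^2\,\mathrm ds\,\mathrm dt=\frac{\beta V^2h^3}6 .$$
Summation over the steps finishes the proof. ∎

For comparison we recall two standard bounds for the classical rule, cf. [Kra85]. Neither involves $\beta$.

**Proposition 3.3.** *Let $F$ be Lipschitz continuous and dissipative. Then $\|\xi_k-x(t_k)\|\le V(h+\sqrt{2ht_k})$. If $x^*$ is any $C^3$ solution of $\dot x=F(x)$, then for $k\ge1$*
$$\|\xi_k-x^*(t_k)\|\le\big\|x_0-x^*(0)+\tfrac h2\big(F(x_0)-F(x^*(0))\big)\big\|+\frac{t_kh^2}{12}\max_{[0,t_k]}\|\dddot x^*\| . \tag{5}$$

*Proof.* Dissipativity, applied to $\xi_k$ and $\xi_{k+1}$, shows that $\|F(\xi_k)\|$ is nonincreasing. Let $Z$ interpolate the points $\xi_k-\frac h2F(\xi_k)$ linearly. On $[t_k,t_{k+1}]$ we have $\dot Z=F(\xi_k)$ and $\|Z-\xi_k\|\le hV/2$. Thus $\frac{\mathrm d}{\mathrm dt}\|Z-x\|^2\le2hV^2$, which gives the first bound.

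Next put $e_k=\xi_k-x^*(t_k)$ and $e_k^\pm=e_k\pm\frac h2(F(\xi_k)-F(x^*(t_k)))$. Dissipativity gives $\max(\|e_k\|,\|e_k^+\|)\le\|e_k^-\|$. The difference $e^-_{k+1}-e^+_k$ is the trapezoidal quadrature error for $\dot x^*$, so its norm is at most $\frac{h^3}{12}\max\|\dddot x^*\|$. Summation gives (5). ∎

## 4 The Critical Stiffness

A stiff component alternates in sign under both rules. If its coefficients move slowly around a closed loop, the classical rule returns its amplitude to the initial value, up to damping. The generalized rule can instead multiply it by a factor greater than one in every revolution.

**Theorem 4.1.** *There are constants $c,h_0>0$ and $C\ge1$ with the following property. For every $h\le h_0$ there exist a dissipative piecewise linear $F:\mathbb R^4\to\mathbb R^4$ with Lipschitz constant at most $Ch^{-2}$ and a point $x_0$ with $\|F(x_0)\|\le1$ such that, for $T=C\log(1/h)$,*
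$$\max_{t_k\le T}\|x_k-x(t_k)\|\ge c,\qquad\max_{t_k\le T}\|\xi_k-x(t_k)\|\le(1+T)h^2 .$$

*Proof.* We first construct a Lipschitz field and make it piecewise linear at the end. Let $r\le1/10$ be a small constant, fixed below, and let $h\le r^3$ be sufficiently small depending on $r$. All $\mathcal O$-constants in this proof are independent of $r$ and $h$.

*The system.* Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(q)=\max(-1,\min(q,1))$. Let $s(p,q)$ be the projection of $p+\psi(q)$ onto $[0,\frac12]$. The planar field $(p,q)\mapsto(s-p,-s\psi'(q))$ is globally Lipschitz continuous. It is also dissipative. Indeed, if $\Delta$ denotes differences between two points, then
$$(\Delta s-\Delta p)\Delta p\le(\Delta s-\Delta p)\Delta s\le\Delta s\,\Delta\psi\le\Delta(s\psi')\,\Delta q .$$
The second inequality holds because $s$ is a projection, and the third because $s\ge0$ and $\psi$ is convex.

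Now let $p,q\in\mathbb R^2$ and $s_i=s(p_i,q_i)$. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, $\bar p=(2r,2r)$ and $K=r^{-3}h^{-2}$, consider
$$\dot p=J(p-\bar p)+K\begin{pmatrix}s_1-p_1\\ s_2-p_2\end{pmatrix},\qquad\dot q=KJq-K\begin{pmatrix}s_1\psi'(q_1)\\ s_2\psi'(q_2)\end{pmatrix}. \tag{6}$$
The right hand side is dissipative and has Lipschitz constant $\mathcal O(K)$. One solution is $x^*=(p^*,0)$ with $p^*(t)=\bar p+r(\cos t,\sin t)$.

We start at $x_0=x^*(0)+(0,0,h^4,0)$. For small $h$ we have $V\le2r$ and $\|x(t)-x^*(t)\|\le h^4$, and (5) gives
$$\|\xi_k-x(t_k)\|\le\tfrac12(1+t_k)h^2 . \tag{7}$$

*The stiff component stays small.* Write $x_k=(p^k,q^k)$. Let $\bar q$ be the mean of $q$ on the $k$-th chord and $\omega$ the maximum of $\|q\|$ there. Since $\|d_k\|\le hV$ and $|s_i\psi'(q_i)|\le|q_i|/2$, the $q$-component of (2) implies $\|\bar q\|\le\omega/2+V/K$. Also $\omega\le\|\bar q\|+hV/2$. Therefore
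$$\omega\le hV+2V/K\le h . \tag{8}$$

*One step.* Suppose that up to some index the iterates satisfy
$$\|p^k-p^*(t_k)\|\le r^2 . \tag{9}$$
On the corresponding chords $s_i=p_i+q_i^2/2$ and $\psi'(q_i)=q_i$. By (8), the right hand side of the $q$-equation is then $K\big[J(I+B(p))q+\mathcal O(h^2\|q\|)\big]$, where
$$B(p)=\begin{pmatrix}0&-p_2\\p_1&0\end{pmatrix}.$$
Put $B_k=B(p^k)=\mathcal O(r)$ and $\Delta B_k=B_{k+1}-B_k=\mathcal O(rh)$. Integrating along the chord and using $1/(hK)=r^3h$, we obtain
$$\big(I+B_k+\tfrac13\Delta B_k\big)q^k+\big(I+B_k+\tfrac23\Delta B_k\big)q^{k+1}=\mathcal O\big(r^3h(\|q^k\|+\|q^{k+1}\|)\big).$$
For small $r$ this gives $\|q^{k+1}\|\le2\|q^k\|$. The amplitudes $a_k=(-1)^kq^k$ thus satisfy
$$a_{k+1}-a_k=-\tfrac13(I-B_k)\Delta B_k\,a_k+\mathcal O(r^3h\|a_k\|).$$
The substitution $b_k=(I+\frac13B_k)a_k$ removes the leading term:
$$b_{k+1}-b_k=\tfrac29B_k\Delta B_k\,b_k+\mathcal O(r^3h\|b_k\|),\qquad B_k\Delta B_k=-\operatorname{diag}\big(p_2^k\Delta p_1^k,\ p_1^k\Delta p_2^k\big). \tag{10}$$

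*One revolution.* Sum over $M=\lceil2\pi/h\rceil$ consecutive steps. Both $p^k$ and $p^*(t_k)$ have size and total variation $\mathcal O(r)$ there. By (9) and summation by parts, replacing $p^k$ by $p^*(t_k)$ changes $\sum B_k\Delta B_k$ by $\mathcal O(r^3)$. What remains is a Riemann sum for the area of a circle, so
$$\sum B_k\Delta B_k=\operatorname{diag}(\pi r^2,-\pi r^2)+\mathcal O(r^3).$$
By (10), $b$ changes by $\mathcal O(r^2\|b_k\|)$ during these steps. Hence
$$b_{k+M}=\operatorname{diag}(1+\alpha,1-\alpha)\,b_k+\mathcal O(r^3\|b_k\|),\qquad\alpha=\tfrac29\pi r^2 .$$

Fix $r$ so small that the last remainder is at most $\frac\alpha2\|b_k\|_\infty$. If the first component of $b_k$ is the larger one in modulus, then the same holds for $b_{k+M}$, and this component has grown by a factor of at least $1+\alpha/2$. This applies to $b_0=h^4(1,r)$. So if (9) holds for all $k\le jM$, then (8) gives
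$$(1+\alpha/2)^jh^4\le\|b_{jM}\|\le2h .$$
Consequently (9) fails at some time $t_k\le C\log(1/h)$, with $C$ depending only on $r$. At that time $\|x_k-x(t_k)\|>r^2-h^4$.

*Passing to a piecewise linear field.* Apply Lemma 2.3 to (6) and subtract $\delta\,\mathrm{id}$. This gives dissipative piecewise linear fields with Lipschitz constant $\mathcal O(K)$ that converge to (6) locally uniformly. For fixed $h$, continuous dependence and (7) yield the theorem with $c=r^2/2$, after enlarging $C$. ∎

Let $\mathcal E(h,\beta)$ be the supremum of $\max_{t_k\le1}\|x_k-x(t_k)\|$ over all problems (1) in a fixed dimension $n\ge4$ with dissipative, piecewise linear, $\beta$-Lipschitz $F$ and $\|F(x_0)\|\le1$.

**Corollary 4.2.** *There are constants $c_1,C_1>0$ such that for all small $h$ and all $\beta\ge C_1/h$*
$$c_1\min\Big\{\beta h^2,\frac1{\log(1/h)}\Big\}\le\mathcal E(h,\beta)\le\sqrt{\beta h^2/3}.$$
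*In particular, $\mathcal E(h,h^{-\gamma})=\mathcal O(h^a)$ for some $a>0$ if and only if $\gamma<2$.*

*Proof.* The upper bound is Theorem 3.2, which holds for all $\beta$. For the lower bound put $\lambda=C^{-1}\min\{\beta h^2,1/\log(1/h)\}$ and $\eta=h/\lambda$. Our assumptions ensure $h\le\eta\le h_0$.

Take the example of Theorem 4.1 for the step size $\eta$, and replace $F$ and $x_0$ by $F(\cdot/\lambda)$ and $\lambda x_0$. This multiplies lengths and times by $\lambda$. The step size becomes $h$, and the Lipschitz constant is at most $C\lambda h^{-2}\le\beta$. An error of at least $c\lambda$ occurs by the time $\lambda C\log(1/\eta)\le1$. For $n>4$ append zero components. ∎

By Proposition 3.3, the corresponding worst case error of the classical rule is $\mathcal O(\sqrt h)$ for every $\beta$.

## 5 Possible Trajectories

We now drop the bound on $\beta$ and prove a converse of (3). Fix $\mu\ge0$, a matrix $A\in\mathbb R^{n\times n}$ with $\langle Ay,y\rangle<-\mu\|y\|^2$ for $y\ne0$, and a vector $y_0$ such that $y_0$ and $Ay_0$ are linearly independent. On $\mathbb R^n\times\mathbb R^8$ put
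$$L(y,z)=(Ay,-(\mu+1)z),\qquad x_0=(y_0,0).$$
Let $O=\{e^{tA}y_0:t\ge0\}\cup\{0\}$. We call $F:\mathbb R^{n+8}\to\mathbb R^{n+8}$ **admissible** if it is piecewise linear, $\mu$-dissipative, and equal to $L$ near the compact set $O\times\{0\}$.

All admissible fields have the same exact solution $x(t)=(e^{tA}y_0,0)$, and it never meets a kink. By (5), the classical rule has error at most $t_kh^2\|A^3y_0\|/12$ for every one of them.

**Theorem 5.1.** *Let $0<h<2/\|A\|$ and $N\ge4$. Let $y_1,y_2,y_3$ be the first classical trapezoidal iterates for $\dot y=Ay$. Let $y_4,\dots,y_N\in\mathbb R^n$ be any points such that the increments $d_k=y_{k+1}-y_k$ satisfy (3) strictly for $3\le k<N$. Then for every $\varepsilon_0>0$ there is an admissible $F$ whose generalized trapezoidal iterates are*
$$x_k=(y_k,z_k)\quad\text{with}\quad\|z_k\|\le\varepsilon_0,\qquad k=0,\dots,N .$$

The rule sees only the means of $F$ over the chords. The idea is to add a large field that has mean zero on every chord and dissipates enough to make the prescribed motion dissipative.

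By the proof of Proposition 3.1, such a field cannot dissipate between points placed symmetrically on two adjacent chords. Accordingly, we call a pair of parameters $(k-\sigma,k+\sigma)$ with integer $k$ and $0<\sigma\le1$ a **mirror pair**. The next lemma shows that, after three steps, these are the only exceptions.

### A field with zero chord means

**Lemma 5.2.** *There are locally Lipschitz maps $u,G:[0,\infty)\to\mathbb R^8$ such that, with*
$$D(s,t)=-\langle G(s)-G(t),u(s)-u(t)\rangle,$$
*the following holds.*

*(a) The map $u$ is affine between consecutive integers, $u(0)=0$, and $\|u(s)-u(t)\|\ge|s-t|$.*

*(b) $G=0$ on $[0,1]$, and $\int_k^{k+1}G=0$ for all integers $k\ge0$.*

*(c) $D\ge0$. If $s<t$, $t\ge3$ and $(s,t)$ is not a mirror pair, then $D(s,t)>0$.*

*(d) For integers $k\ge3$ and $s,t\in[k-\frac34,k+\frac34]$ we have $D(s,t)\ge(|s-k|-|t-k|)^2$.*

*Proof.* *A planar pulse.* Let $\zeta(s)=(p(s),q(s))$, $s\in\mathbb R$, be the polygon with integer nodes
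$$\zeta(0)=(1,0),\quad\zeta(\pm1)=(0,1),\quad\zeta(\pm2)=(0,0),\quad\zeta(k)=\zeta_\infty:=(0,\tfrac12)\ \text{ for }|k|\ge3 .$$
With $\varphi(q)=3q^2-2q$ put
$$g(s)=\big(\varphi(q(s)),\,-p(s)\varphi'(q(s))\big)\ \text{ for }|s|\le2,\qquad g(s)=0\ \text{ for }|s|\ge2 .$$
This function is Lipschitz continuous. Its mean between any two consecutive integers is zero, because $\int_0^1\varphi=\int_0^1(1-q)\varphi'(q)\,\mathrm dq=0$.

Let $\nu(s)=-\varphi(q(s))$ for $|s|\ge2$ and $\nu(s)=0$ otherwise. Then $\nu(s)>0$ for $|s|>2$, and $\nu(s)\ge\frac14$ for $|s|\ge\frac52$. Taylor's formula for the quadratic $\varphi$ gives, for all $s$ and $t$,
$$\begin{aligned}m(s,t)&:=-\langle g(s)-g(t),\zeta(s)-\zeta(t)\rangle\\&=3\big(p(s)+p(t)\big)\big(q(s)-q(t)\big)^2+p(s)\nu(t)+p(t)\nu(s)\ \ge0 .\end{aligned} \tag{11}$$

*A train of pulses.* For a large $\rho\ge4$ consider the locally finite sum
$$D_0(s,t)=\sum_{j\ge3}\rho^{2j}\,m(s-j,t-j).$$
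The term $j=k$ shows that $D_0$ has property (d).

It also has property (c). Suppose that $D_0(s,t)=0$ with $s<t=l+\sigma$, where $l=\lfloor t\rfloor\ge3$. Since $p(\sigma)>0$, the term $j=l$ forces $|s-l|\le2$ and $q(s-l)=\sigma$. So $s=l-\sigma$ or $s=t-2$. The first case is a mirror pair, and so is the second if $\sigma=0$. If $s=t-2$ and $\sigma>0$, the term $j=l+1$ is at least $p(\sigma-1)\nu(\sigma-3)>0$, a contradiction.

For distant parameters, the term whose index $j$ is nearest to $t$ gives
$$D_0(s,t)\ge\tfrac18\rho^{2\lfloor t\rfloor}\qquad\text{if }t-s>3 . \tag{12}$$

*Eight dimensions.* We let the pulses reuse coordinates cyclically. Let $e_0,\dots,e_7$ be the unit vectors, with indices read modulo $8$, and let $u$ interpolate $u(k)=\rho^ke_k$. Define affine maps $P_j:\mathbb R^8\to\mathbb R^2$, with linear parts $P_j'$, and the function $G$ by
$$P_j(v)=\zeta_\infty+\sum_{|i-j|\le2}\rho^{-i}\langle e_i,v\rangle\big(\zeta(i-j)-\zeta_\infty\big),\qquad G(s)=\sum_{j\ge3}\rho^{2j}(P_j')^{\top}g(s-j).$$
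Then (b) holds. The sum of the coordinates of $u$ has slope at least $\rho-1>\sqrt8$. This gives (a) after a final translation of $u$, which does not affect $D$.

The discrepancy $E_j(s)=P_j(u(s))-\zeta(s-j)$ is affine between integers. It vanishes for $|s-j|\le5$. At the other nodes
$$E_j(k)=\mathcal O(\rho^{-8})\ \text{ for }k\le j-6,\qquad E_j(k)=\mathcal O(\rho^{k-j+2})\ \text{ for }k\ge j+6,$$
with absolute constants. Since $g(s-j)\ne0$ implies $|s-j|<2$, we have
$$D(s,t)-D_0(s,t)=\sum_{j\ge3}\rho^{2j}\big[\langle g(t-j),E_j(s)\rangle+\langle g(s-j),E_j(t)\rangle\big],$$
and this is zero for $|t-s|\le3$.

Let $t-s>3$ and $l=\lfloor t\rfloor$. At most four terms of each kind are nonzero. In those of the first kind $j\le l+2$ and $s<j+2$, so they are $\mathcal O(\rho^{2l-4})$. In those of the second kind $t>j-2$, so only nodes $k\in\{l,l+1\}$ with $k\ge j+6$ contribute. Each contributes $\mathcal O(\rho^{k+j+2})=\mathcal O(\rho^{2l-2})$. By (12), $D(s,t)>0$ once $\rho$ exceeds an absolute constant. Thus $D$ inherits (c) and (d) from $D_0$. ∎

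### Proof of Theorem 5.1

*Step 1: the first three chords.* Let $R=(I-\frac h2A)^{-1}(I+\frac h2A)$. Its eigenvalues have positive real part, and $R-I$ is invertible. For $k\le2$ we have $d_k=R^k(R-I)y_0$.

The vectors $y_0,Ry_0$ are independent because $y_0,Ay_0$ are. Hence so are $d_0,d_1$ and $d_1,d_2$. If $d_2$ were parallel to $d_0$, then $R$ would have trace zero on the invariant plane spanned by $d_0,d_1$, which is impossible. So the three chords are pairwise nonparallel. Moreover $A$ is $\mu'$-dissipative for some $\mu'>\mu$, and both rules agree for linear fields. By Proposition 3.1, inequality (3) is therefore strict for $k=1,2$ as well.

The analytic orbit $e^{tA}y_0$ lies in no line, since such a line would contain $0$ and $y_0$ and have direction $Ay_0$. So $O$ meets every line in a countable set. Each of the three chords thus contains a point that lies neither in $O$ nor on the other two. Using hat functions around these points, we find a Lipschitz map $W:\mathbb R^n\to\mathbb R^8$ that vanishes near $O$ and has any prescribed means on the three chords.

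*Step 2: the field on the polygon.* Let $y(s)$, $0\le s\le N$, interpolate the points $y_k$ linearly. Let $f(s)$ interpolate the values defined by
$$f_0=Ay_0,\qquad f_k+f_{k+1}=2d_k/h .$$
Then $f(s)=Ay(s)$ on $[0,3]$. Take $u,G,D$ from Lemma 5.2. Choose a Lipschitz function $w:[0,N]\to\mathbb R^8$ with
$$\int_k^{k+1}\big(w-(\mu+1)u\big)\,\mathrm ds=\frac{u(k+1)-u(k)}h\qquad(0\le k<N).$$
By Step 1 we may require that $w(s)=W(y(s))$ on $[0,3]$. For parameters $\varepsilon,\Lambda>0$ put
$$X(s)=\big(y(s),\varepsilon u(s)\big),\qquad\Phi(s)=\Big(f(s),\ \varepsilon\big(w(s)-(\mu+1)u(s)\big)+\tfrac\Lambda\varepsilon G(s)\Big).$$
By (a), $X$ is bi-Lipschitz and meets $O\times\{0\}$ only at $s=0$. Define $F(X(s))=\Phi(s)$, and $F=L$ on $O\times\{0\}$. The two definitions agree at $x_0$. By (b),
$$h\int_k^{k+1}F(X(s))\,\mathrm ds=X(k+1)-X(k). \tag{13}$$

For two points of this set define the margin
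$$H=-\langle F(x)-F(\tilde x),x-\tilde x\rangle-\mu\|x-\tilde x\|^2 .$$
It has the form $H=H_0+\Lambda D$ with $H_0$ independent of $\Lambda$. In $D$, points of $O\times\{0\}$ count as parameter $0$. We will achieve
$$H\ge c\|x-\tilde x\|^2\quad\text{for some }c>0 . \tag{14}$$

*Step 3: choice of $\varepsilon$.* On $(O\times\{0\})\cup X([0,3])$, the term $H_0$ is the margin of the field $L(y,z)+\varepsilon(0,W(y))$. Since $D\ge0$, inequality (14) holds on this set for small $\varepsilon$ and every $\Lambda$.

For a mirror pair in $[0,N]$ we have
$$y(k+\sigma)-y(k-\sigma)=\sigma(d_k+d_{k-1}),\qquad f(k+\sigma)-f(k-\sigma)=\tfrac{2\sigma}h(d_k-d_{k-1}).$$
Therefore
$$H_0=\frac{2\sigma^2}h\Big(\|d_{k-1}\|^2-\|d_k\|^2-\tfrac{h\mu}2\|d_k+d_{k-1}\|^2\Big)+\mathcal O(\varepsilon^2\sigma^2).$$
The bracket is positive, so for small $\varepsilon$ there is $c_0>0$ with
$$H_0\ge c_0\sigma^2\quad\text{on all mirror pairs.} \tag{15}$$
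Fix such an $\varepsilon$ that also satisfies $\varepsilon\max_{[0,N]}\|u\|\le\varepsilon_0$.

*Step 4: choice of $\Lambda$.* First let $t\ge3$ and $0<t-s\le\frac14$, and let $k$ be an integer nearest to $t$. Below, $C$ denotes constants independent of $s$, $t$ and $\Lambda$.

If $k\notin(s,t)$, then (d) gives $H\ge(\Lambda-C)(t-s)^2$. Otherwise write $s=k-\sigma+\tau$ and $t=k+\sigma+\tau$ with $|\tau|<\sigma$. The term $H_0$ is a sum of products of two increments of Lipschitz functions. Passing to the mirror pair $(k-\sigma,k+\sigma)$ therefore changes it by at most $C\sigma|\tau|$. By (15) and (d),
$$H\ge c_0\sigma^2-C\sigma|\tau|+4\Lambda\tau^2\ge\tfrac12c_0\sigma^2$$
for large $\Lambda$. So (14) holds for all these pairs.

The remaining pairs consist of a point $X(t)$ with $t\ge3$ and either a point $X(s)$ with $s\le t-\frac14$ or a point of $O\times\{0\}$. They form a compact set. By (c) and (15), $D$ is positive on its compact subset where $H_0\le0$. Hence $H>0$ on the whole set for large $\Lambda$. This proves (14), and we fix $\Lambda$.

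*Step 5: extension.* There is $s_0>0$ such that $w$ and $G$ vanish on $[0,s_0]$, so $F=L$ on $X([0,s_0])$. Define $F=L$ also on a closed neighborhood $\Omega$ of $O\times\{0\}$. If $\Omega$ is thin enough, then by compactness both the distance and the margin are bounded away from zero on $\Omega\times X([s_0,N])$. Thus $F$ is Lipschitz continuous on $\Omega\cup X([0,N])$ and satisfies (14) there with a smaller $c$. Lemma 2.2 extends it to a $(\mu+c')$-dissipative Lipschitz field on $\mathbb R^{n+8}$.

Lemma 2.3 now gives a piecewise linear, $(\mu+c'-\delta)$-dissipative field that equals $L$ near $O\times\{0\}$ and satisfies (13) up to $\mathcal O(\delta)$. For each chord fix a piecewise linear hat function that has mean one on it and vanishes near $O\times\{0\}$ and on all other chords. Adding these functions with vector coefficients of size $\mathcal O(\delta)$ restores (13) exactly. For small $\delta$ the result is admissible. By uniqueness in Proposition 3.1, its iterates are $x_k=X(k)$. ∎

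### Limit curves

**Corollary 5.3.** *Let $V=\|Ay_0\|$.*

*(i) For every $h<2/\|A\|$ and every $N$ there is an admissible $F$ with $\|x_k-x_0\|\le5hV$ for all $k\le N$, although $\|x(t)\|\le e^{-\mu t}\|x_0\|$. In particular the rule is not B-convergent of any order, already in dimension ten and for any prescribed $\mu>0$.*

*(ii) Let $\mu=0$, and let $Y:[0,T]\to\mathbb R^n$ be continuous with $Y(0)=y_0$. There are admissible fields $F_h$ with*
$$\max_{t_k\le T}\|x_k-(Y(t_k),0)\|\to0\qquad(h\to0)$$
*if and only if $Y$ is $V$-Lipschitz.*

*Proof.* (i) Take $d_k=-d_{k-1}/2$ for $k\ge3$ and $\varepsilon_0=hV$. Since $h\mu<2$, inequality (3) is strict. Moreover $\sum\|d_k\|\le4hV$.

(ii) Necessity follows from Proposition 3.1. For sufficiency note that $\|d_2\|=hV+\mathcal O(h^2)$. Choose strictly decreasing lengths $\ell_3,\ell_4,\dots$ in $(\|d_2\|-h^2,\|d_2\|)$. From $y_k$ take a step of length $\ell_k$ towards $Y(t_{k+1})$, in any direction if the two points coincide. The errors $\eta_k=\|y_k-Y(t_k)\|$ satisfy $\eta_3=\mathcal O(h)$ and
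$$\eta_{k+1}\le\max\{\ell_k,\ \eta_k+hV-\ell_k\}\le\max\{hV,\ \eta_k+\mathcal O(h^2)\}.$$
So $\eta_k=\mathcal O(h)$ for $t_k\le T$. Apply Theorem 5.1 with $\varepsilon_0=h$. ∎

For example, the numerical solutions can converge to the ray $y_0-tAy_0$, which leaves $y_0$ opposite to the vector field and moves away from the attracting equilibrium.

## 6 Example

### Diode LC-Circuit

A mild form of the instability already occurs with a single absolute value. Without forcing and after rescaling, the circuit of [GHRS17] is
$$\dot q=i,\qquad\dot i=-q-g(i),\qquad g(i)=R_+\max(i,0)+R_-\min(i,0),$$
with charge $q$, current $i$ and resistances $R_\pm\ge0$. The system is dissipative and has an equilibrium at the origin. For $i_0>0$, the exact solution and, by (5), the classical iterates are bounded uniformly in time and in $R_-$. The generalized rule charges the capacitor without any source.

**Proposition 6.1.** *Fix $h>0$ and $R_+\ge0$, put $\kappa=h/4+1/h$, and let $0<i_0<q_0/\kappa$. For the generalized trapezoidal rule the limits $Q_k=\lim_{R_-\to\infty}q_{2k+1}$ exist, and*
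$$Q_k=k^{\,2h^2/(3h^2+4)+o(1)}\qquad(k\to\infty).$$
*In particular, for no step size are the iterates bounded uniformly in $k$ and $R_-$.*

*Proof.* Let $U(i)=\int_0^ig$. A step from $(q,i)$ to $(\hat q,\hat\imath)$ with $\hat\imath\ne i$ is given by
$$\hat q=q+\tfrac h2(i+\hat\imath),\qquad\frac{\hat\imath-i}h=-\frac{q+\hat q}2-\frac{U(\hat\imath)-U(i)}{\hat\imath-i}.$$
Let $0<i<q/\kappa$. We look for two steps with currents $i\to-\varepsilon w\to j$, where $\varepsilon=R_-^{-1/2}$ and $w,j>0$. Since $U(-\varepsilon w)=w^2/2$, the equations are smooth at $\varepsilon=0$. There the intermediate charge is $Q=q+hi/2$, and
$$i\big(Q-(\kappa-\tfrac12R_+)i\big)=\tfrac12w^2=j\big(Q+(\kappa+\tfrac12R_+)j\big). \tag{16}$$
These equations have simple positive roots $w$ and $j$, with $j<i$. The new state $(Q+hj/2,j)$ again satisfies the hypothesis. By the implicit function theorem, uniqueness and induction, all iterates converge as $R_-\to\infty$.

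Let $I_k$ be the limit of $i_{2k}$, and put $\rho_k=I_k/Q_k$ and $\theta_k=I_{k+1}/I_k<1$. Since $Q_{k+1}=Q_k+hI_{k+1}$, we have
$$\frac1{\rho_{k+1}}=\frac1{\theta_k\rho_k}+h .$$
So $\rho_k\to0$, and (16) gives $\theta_k=1-2\kappa\rho_k+\mathcal O(\rho_k^2)$. Hence $1/\rho_{k+1}-1/\rho_k\to2\kappa+h$, and
$$\frac{Q_{k+1}}{Q_k}=1+h\theta_k\rho_k=1+\frac1k\Big(\frac h{2\kappa+h}+o(1)\Big).$$
The claim follows from $h/(2\kappa+h)=2h^2/(3h^2+4)$. ∎

## 7 Final Remarks

The fields of Sections 4 and 5 depend on $h$, so they do not conflict with the convergence theorem of [GHRS17] for a fixed $F$. They show that $\beta$ cannot be replaced there by a one-sided Lipschitz constant. The linearization is exact in all our examples, so a better piecewise linear model would not help. For the same reason the results hold verbatim for the generalized midpoint rule. If the interpolation in Lemma 2.3 is omitted and smooth bumps replace the hat functions, the proofs of Theorems 4.1 and 5.1 give the same conclusions for the average vector field method with $C^\infty$ right hand sides.

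Several questions remain open. Corollary 4.2 determines the critical exponent, but it leaves a gap between $\beta h^2$ and $\sqrt{\beta h^2}$, and we do not know whether the logarithm is needed. We have not estimated the Lipschitz constants in Theorem 5.1 or minimized the number of auxiliary variables. Adaptive step sizes are not covered. It would also be useful to have a rule that keeps both the third order local error on kinks and the stiff convergence of the classical method.
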